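# A short proof of the oracle properties in sparse functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Park (2012) proved that weighted $L_1$ penalization has the oracle properties in functional linear regression when the coefficient function is a combination of finitely many basis functions with unknown indices. They treated a known basis and the Karhunen–Loève basis separately. We derive both results from one elementary argument. The criterion is first minimized over the true model. At that point the gradient of the squared error, viewed as a function in $L_2$, has norm of order $n^{-1/2}$, so one application of the Cauchy–Schwarz inequality excludes all irrelevant basis functions. The proof needs no preliminary rate for the full estimator, no limit theorem for minimizers, no tail bound, and no analysis of the eigenfunctions outside the true model. It also removes the restrictions on the growth of the dimension-cut-off and on the condition number of the full design.

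*AMS subject classifications:* primary 62J07; secondary 62H25.

*Keywords:* Functional linear regression; Karhunen–Loève expansion; Oracle properties; Penalized least squares; Sparsity.

## 1. Introduction

This paper concerns the regression model $E(Y|X)=\alpha+\int\beta X$, in which $X$ is a random function and $\beta=\sum_{j\in J}\beta_j\phi_j$ for a basis $\{\phi_j\}$ and an unknown finite set $J$. Lee and Park [12] estimated $\beta$ by fitting the first $k$ basis functions under a weighted $L_1$ penalty, where $k$ may grow with the sample size. Their scheme contains the adaptive lasso [17] and the one-step versions [18] of the SCAD [3] and the MCP [16]. Their main result says that the estimator discards the irrelevant basis functions, and has the same limit law and prediction error as least squares with $J$ known. It appears in [12] as Theorem 2 for a known basis, and as Theorem 5 for the estimated eigenfunctions of the covariance of $X$. We give a simpler proof of both theorems, with all of their conclusions and under weaker conditions.

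The proof in [12] first obtains a rate of convergence for all $k$ coefficients. It then removes the irrelevant ones by contradiction, and finds the limit law through the theory of Geyer [5] and Knight and Fu [10]. The first step involves the inverse of a $k\times k$ Gram matrix. For the Karhunen–Loève basis that step is the longest part of the proof, and it relies on bounds of Hall and Horowitz [6] that hold uniformly over $k$ estimated eigenfunctions. Lian [13] followed a similar order in a model with several functional covariates. See also Kong et al. [11] for penalized principal component regression in partially functional models.

The shortest general route to such results that we know is to solve the problem on $J$ and then check the optimality conditions off $J$. This is the primal–dual witness method of Wainwright [15]. Closely related arguments were given for the adaptive lasso by Huang et al. [8] and for one-step estimators by Fan et al. [4]. We borrow this device. In those papers the regressors are observed, and the check off $J$ uses tail bounds together with a maximal inequality or a union bound. In the present problem the errors have only two moments and the regressors may be estimated.

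Our observation is that here the check takes one line. All $k$ partial derivatives of the squared error are inner products of a single function with unit vectors. This function contains both the noise and the error from estimating the basis, and its norm depends only on the fit on $J$. Norm bounds for the noise term alone appear already in [12], and in the work of Roche [14] on the functional group lasso. Applying such a bound to the whole gradient at the restricted minimizer removes $k$ from the problem, and lets one proof serve for known and estimated bases. What remains is the classical first-order expansion of a fixed eigenfunction [2,7], which we prove in a few lines using the reduced resolvent of Kato [9].

Section 2 states the general result and its consequence for a known basis. Section 3 treats the Karhunen–Loève basis, and Section 4 contains some remarks. The proofs are in the Appendix.

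## 2. Methodology and theory

### 2.1. Sparse functional linear model

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. For operators, $\|\cdot\|$ is the operator norm. The symbols $O_p$ and $o_p$, when applied to functions or operators, refer to these norms. We observe i.i.d. copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ satisfying

$$Y=\alpha+\langle\beta,X\rangle+\varepsilon,\qquad \beta=\sum_{j\in J}\beta_j\phi_j. \tag{2.1}$$

Here $E\|X\|^2<\infty$, and $\varepsilon$ is independent of $X$ with mean zero and finite variance $\sigma^2$. The $\phi_j$ have norm one but need not be orthogonal. The set $J=\{j:\beta_j\ne0\}$ is fixed and finite.

Let $\mu=EX$, let bars denote sample means, and put $(f\otimes f)g=\langle f,g\rangle f$. Define

$$K=E[(X-\mu)\otimes(X-\mu)],\qquad \hat K=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),\qquad U=\frac1n\sum_{i=1}^n\varepsilon_i(X_i-\bar X),$$

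and let $\Sigma_J=(\langle K\phi_j,\phi_r\rangle)_{j,r\in J}$.

### 2.2. Penalized least squares

Let $k=k_n$ be the dimension-cut-off, and let $\hat\phi_1,\dots,\hat\phi_k$ be functions of norm one, which may depend on the data. For a known basis, $\hat\phi_j=\phi_j$. Given nonnegative and possibly random weights $\hat w_j$, let $(\hat\beta_1,\dots,\hat\beta_k)$ minimize

$$l(\mathbf b)=\frac1n\sum_{i=1}^n\big(Y_i-\bar Y-\langle f_{\mathbf b},X_i-\bar X\rangle\big)^2+\sum_{j=1}^k\hat w_j|b_j|,\qquad f_{\mathbf b}=\sum_{j=1}^kb_j\hat\phi_j. \tag{2.2}$$

The estimator of $\beta$ is $\hat\beta=\sum_{j=1}^k\hat\beta_j\hat\phi_j$. The oracle estimator $\hat\beta_{\rm oracle}$ is obtained by dropping the penalty and requiring $b_j=0$ for $j\notin J$. Throughout, $\tilde\beta$ stands for either $\hat\beta$ or $\hat\beta_{\rm oracle}$. Its coefficients on $J$ form the vector $\tilde{\boldsymbol\beta}_J=(\tilde\beta_j)_{j\in J}$, and $\boldsymbol\beta_J=(\beta_j)_{j\in J}$.

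A new response is predicted by $\tilde Y=\bar Y+\langle\tilde\beta,X-\bar X\rangle$. With expectations taken over the new observation only, the prediction error and its part due to the slope are

$$\mathrm{PE}(\tilde\beta)=E_{X,Y}(Y-\tilde Y)^2,\qquad \mathcal E(\tilde\beta)=E_X\langle\tilde\beta-\beta,X-\mu\rangle^2=\langle K(\tilde\beta-\beta),\tilde\beta-\beta\rangle.$$

### 2.3. Conditions

We use the following conditions, in which a minimum over the empty set is $\infty$.

**(H1)** $J\subset\{1,\dots,k\}$ for large $n$, and $\Sigma_J$ is nonsingular.

**(H2)** $n^{1/2}\max_{j\in J}\hat w_j\to0$ and $n^{1/2}\min_{j\le k,\,j\notin J}\hat w_j\to\infty$ in probability.

**(H3)** $\hat\phi_j-\phi_j=O_p(n^{-1/2})$ for each $j\in J$.

There is no upper bound on $k$. For $j\notin J$, nothing is required of $\hat\phi_j$ beyond its normalization.

For a known basis, (H3) is trivial, and (H1) and (H2) follow from the hypotheses of Theorem 2 of [12]. Condition (C1) there gives $J\subset\{1,\dots,k\}$, and the statement of that theorem presupposes that $\Sigma_J^{-1}$ exists. Condition (C2) there consists of the first half of (H2) and

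$$\sup_{j\notin J}n^{-1/2}\rho^{1/2}\kappa\,\hat w_j^{-1}=o_p(1).$$

Here $\kappa$ is the condition number of the $k\times k$ Gram matrix, and $\rho$ satisfies $\sum_{j\le k}\langle f,\phi_j\rangle^2\le\rho\|f\|^2$ for all $f$. We have $\kappa\ge1$, and taking $f=\phi_1$ shows that $\rho\ge1$. Hence the second half of (H2) holds.

### 2.4. Oracle properties

To first order, estimation of the basis affects the fit only through the function

$$D=\sum_{j\in J}\beta_j(\hat\phi_j-\phi_j).$$

**Theorem 1.** *Assume* (H1)–(H3). *With probability tending to one, the minimizer of* (2.2) *is unique and $\{j:\hat\beta_j\neq0\}=J$. Both the penalized and the oracle estimator satisfy*

$$\tilde{\boldsymbol\beta}_J-\boldsymbol\beta_J=\Sigma_J^{-1}\big(\langle U-KD,\phi_j\rangle\big)_{j\in J}+o_p(n^{-1/2}). \tag{2.3}$$

*Moreover, $\mathrm{PE}(\hat\beta)-\mathrm{PE}(\hat\beta_{\rm oracle})=o_p(n^{-1})$.*

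The case $D=0$ gives Theorem 2 of [12].

**Theorem 2.** *Let $\hat\phi_j=\phi_j$ for all $j$, and assume* (H1) *and* (H2). *Then:*

(i) *$P(\hat\beta_j=0\text{ for all }j\notin J)\to1$;*

(ii) *for both estimators, $\sqrt n(\tilde{\boldsymbol\beta}_J-\boldsymbol\beta_J)\xrightarrow{d}N(0,\sigma^2\Sigma_J^{-1})$;*

(iii) *the two prediction errors differ by $o_p(n^{-1})$, and $\mathcal E(\tilde\beta)=n^{-1}\sigma^2V_n+o_p(n^{-1})$, where $V_n$ is common to both estimators and $V_n\xrightarrow{d}\chi^2_{|J|}$.*

## 3. Karhunen–Loève basis expansion

As in [12], let $\{\psi_j\}$ be a complete orthonormal system of eigenfunctions of $K$, with eigenvalues $\pi_1\ge\pi_2\ge\cdots\ge0$. Let $\hat\psi_j$ and $\hat\pi_j$ be their counterparts for $\hat K$, with the usual sign convention $\langle\hat\psi_j,\psi_j\rangle\ge0$. In this section $\phi_j=\psi_j$ and $\hat\phi_j=\hat\psi_j$, so that $\Sigma_J$ becomes $\Gamma_J=\mathrm{diag}(\pi_j:j\in J)$.

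### 3.1. Oracle properties

In place of (H1) and (H3) we assume the following.

**(H4)** $J\subset\{1,\dots,k\}$ for large $n$, $E\|X\|^4<\infty$, and $\pi_j$ is a positive and simple eigenvalue for each $j\in J$.

Conditions (D1)–(D4) of [12] imply (H2) and (H4). Indeed, (D1) includes $\int EX^4<\infty$, and $E\|X\|^4\le\int EX^4$. Condition (D2) requires $\pi_j-\pi_{j+1}\ge Cj^{-a-1}$ for all $j$, with $C>0$ and $a>1$, which makes every $\pi_j$ positive and simple. Condition (D3) includes $J\subset\{1,\dots,k\}$. Finally, (D4) is (H2) with the weights off $J$ divided by $k^{(a+1)/2}\ge1$.

Put $\zeta_j=\langle X-\mu,\psi_j\rangle$ and

$$W_j=\zeta_j\sum_{r\in J,\,r\ne j}\frac{\beta_r\zeta_r}{\pi_r-\pi_j}\quad(j\ge1),\qquad \mathbf W=(W_j)_{j\in J}.$$

Let $\zeta_{ij}$ and $W_{ij}$ be the same quantities computed from $X_i$, and define

$$Q_n=\sum_{j\in J}\pi_j^{-1}\Big(n^{-1/2}\sum_{i=1}^n\varepsilon_i\zeta_{ij}\Big)^2+\sum_{j\notin J}\pi_j\Big(n^{-1/2}\sum_{i=1}^nW_{ij}\Big)^2.$$

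The last sum runs over all positive integers outside $J$. The next result contains Theorem 5 of [12].

**Theorem 3.** *Assume* (H2) *and* (H4). *Then:*

(i) *$P(\hat\beta_j=0\text{ for all }j\notin J)\to1$;*

(ii) *for both estimators, $\sqrt n(\tilde{\boldsymbol\beta}_J-\boldsymbol\beta_J)\xrightarrow{d}N\big(0,\sigma^2\Gamma_J^{-1}+\mathrm{var}(\mathbf W)\big)$;*

(iii) *the two prediction errors differ by $o_p(n^{-1})$, and $\mathcal E(\tilde\beta)=n^{-1}Q_n+o_p(n^{-1})$ for both estimators.*

### 3.2. The initial estimator

The weights are usually built from the coefficients $\hat\beta^0_1,\dots,\hat\beta^0_k$ that minimize (2.2) without the penalty. Theorem 4 of [12] bounds their total squared error by $O_p(n^{-1}k\pi_k^{-1})$, and is the main technical step there. Our proof of Theorem 3 does not use this bound. It is still useful for checking (H2) for particular weights, so we give it a short proof as well.

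**Theorem 4.** *Assume* (H4) *and $n^{1/2}\pi_k\to\infty$. Then*

$$\sum_{j=1}^k(\hat\beta_j^0-\beta_j)^2=O_p\Big(n^{-1}\sum_{j=1}^k\pi_j^{-1}\Big)=O_p(n^{-1}k\pi_k^{-1}).$$

The condition $n^{1/2}\pi_k\to\infty$ holds in [12], because (D2) gives $\pi_k\ge Ck^{-a}/a$ and (D3) requires $k^{2(a+1)}/n\to0$.

## 4. Concluding remarks

The functional structure enters the proof through the bound $\|\hat K\|=O_p(1)$ and the order of $U$. Both follow from $E\|X\|^2<\infty$ and do not involve $k$. In a general high-dimensional regression with standardized covariates the total variance grows with $k$, and the same argument would not give a bound free of $k$.

Like Theorems 2 and 5 of [12], our results concern a fixed set $J$. We have not treated the extensions to growing $J$ that are also stated there.

## Appendix

Besides the multivariate central limit theorem and elementary convexity, we use two textbook results; see, for example, [1].

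* *Law of large numbers.* Averages of i.i.d. elements of a separable Hilbert space with integrable norm converge in probability to their mean.
* *Weyl's inequality.* The $j$th largest eigenvalues of two nonnegative compact operators $A$ and $B$ differ by at most $\|A-B\|$.

An average of centered i.i.d. elements $Z_i$ of a Hilbert space with $E\|Z_1\|^2<\infty$ satisfies $E\|\bar Z\|^2=n^{-1}E\|Z_1\|^2$. Hence $\bar X-\mu$ and $\bar\varepsilon$ are $O_p(n^{-1/2})$, and

$$U=\frac1n\sum_{i=1}^n\varepsilon_i(X_i-\mu)+O_p(n^{-1}),\qquad \hat K=\frac1n\sum_{i=1}^n(X_i-\mu)\otimes(X_i-\mu)+O_p(n^{-1}). \tag{A.1}$$

In particular, $U=O_p(n^{-1/2})$. The Hilbert–Schmidt norm of $f\otimes f$ is $\|f\|^2$, and this norm dominates the operator norm. Therefore $\hat K-K=o_p(1)$, and $\hat K-K=O_p(n^{-1/2})$ if $E\|X\|^4<\infty$.

### A.1. Proof of Theorem 1

The $i$th residual in (2.2) is $\varepsilon_i-\bar\varepsilon-\langle f_{\mathbf b}-\beta,X_i-\bar X\rangle$. The derivative of the squared error term with respect to $b_j$ is therefore $-2\langle G_{\mathbf b},\hat\phi_j\rangle$, where

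$$G_{\mathbf b}=U-\hat K(f_{\mathbf b}-\beta).$$

*The fit on $J$.* The matrix $\hat\Sigma_J=(\langle\hat K\hat\phi_j,\hat\phi_r\rangle)_{j,r\in J}$ tends to $\Sigma_J$ in probability, so we may work on the event that it is positive definite. Then $l$ has a unique minimizer $\mathbf b$ among the vectors that vanish off $J$. It satisfies $2\langle G_{\mathbf b},\hat\phi_j\rangle=\hat w_js_j$ for $j\in J$, where $s_j\in[-1,1]$ is a subgradient of $|\cdot|$ at $b_j$. Since

$$f_{\mathbf b}-\beta=\sum_{j\in J}(b_j-\beta_j)\hat\phi_j+D, \tag{A.2}$$

these equations read

$$\hat\Sigma_J(\mathbf b_J-\boldsymbol\beta_J)=\big(\langle U-\hat KD,\hat\phi_j\rangle-\hat w_js_j/2\big)_{j\in J}. \tag{A.3}$$

Both $U$ and $D$ are $O_p(n^{-1/2})$. By (H2), (H3) and $\hat K-K=o_p(1)$, the $j$th entry on the right is $\langle U-KD,\phi_j\rangle+o_p(n^{-1/2})$. Thus $\mathbf b_J$ has the expansion (2.3). So does the oracle estimator, which solves (A.3) with zero weights. In particular, $\mathbf b_J-\boldsymbol\beta_J$, $f_{\mathbf b}-\beta$ and $G_{\mathbf b}$ are all $O_p(n^{-1/2})$.

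*The other coordinates.* For any $\mathbf c\in\mathbb R^k$, convexity of the squared error gives

$$
\begin{aligned}
l(\mathbf c)-l(\mathbf b)&\ge\sum_{j=1}^k\Big\{\hat w_j(|c_j|-|b_j|)-2\langle G_{\mathbf b},\hat\phi_j\rangle(c_j-b_j)\Big\}\\
&\ge\sum_{j\le k,\,j\notin J}\big(\hat w_j-2\|G_{\mathbf b}\|\big)|c_j|.
\end{aligned}
$$

In the second step, the terms with $j\in J$ are nonnegative by the definition of a subgradient, and the others are bounded below using $b_j=0$ and $|\langle G_{\mathbf b},\hat\phi_j\rangle|\le\|G_{\mathbf b}\|$. By (H2), with probability tending to one, all the factors $\hat w_j-2\|G_{\mathbf b}\|$ in the last sum are positive. On that event $\mathbf b$ is the unique minimizer of $l$ over $\mathbb R^k$. Since $b_j\to\beta_j\ne0$ in probability for $j\in J$, the first two assertions follow.

*Prediction.* Write $Y-\tilde Y=\varepsilon-\bar\varepsilon-\langle\tilde\beta-\beta,X-\bar X\rangle$. As $\tilde\beta-\beta=O_p(n^{-1/2})$,

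$$\mathrm{PE}(\tilde\beta)=\sigma^2+\mathcal E(\tilde\beta)+\big(\bar\varepsilon-\langle\tilde\beta-\beta,\bar X-\mu\rangle\big)^2=\sigma^2+\bar\varepsilon^2+\mathcal E(\tilde\beta)+o_p(n^{-1}).$$

(Formula (2.13) of [12] has the mean $\sigma^2/n$ in place of $\bar\varepsilon^2$. The term is common to both predictors and cancels.) By (2.3) and (A.2), $\hat\beta-\hat\beta_{\rm oracle}=o_p(n^{-1/2})$. Hence

$$\mathcal E(\hat\beta)-\mathcal E(\hat\beta_{\rm oracle})=\big\langle K(\hat\beta-\hat\beta_{\rm oracle}),\,\hat\beta+\hat\beta_{\rm oracle}-2\beta\big\rangle=o_p(n^{-1}).\qquad\square$$

### A.2. Proof of Theorem 2

Theorem 1 gives (i) and the first claim of (iii). Put

$$\mathbf T_n=n^{-1/2}\sum_{i=1}^n\varepsilon_i\big(\langle X_i-\mu,\phi_j\rangle\big)_{j\in J},$$

so that $\mathbf T_n\xrightarrow{d}N(0,\sigma^2\Sigma_J)$. Since $D=0$, (2.3) and (A.1) give $\sqrt n(\tilde{\boldsymbol\beta}_J-\boldsymbol\beta_J)=\Sigma_J^{-1}\mathbf T_n+o_p(1)$, which proves (ii). Together with (i), this yields $n\mathcal E(\tilde\beta)=\mathbf T_n^\top\Sigma_J^{-1}\mathbf T_n+o_p(1)$. Take $V_n=\sigma^{-2}\mathbf T_n^\top\Sigma_J^{-1}\mathbf T_n$. (If $\sigma=0$, then $\mathbf T_n=0$ and any $\chi^2_{|J|}$ variable serves.) $\square$

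### A.3. Proof of Theorem 3

For $r\in J$, define $R_rf=\sum_{j\ne r}(\pi_r-\pi_j)^{-1}\langle f,\psi_j\rangle\psi_j$. By (H4) this operator is bounded. It satisfies $R_r\psi_r=0$ and $R_r(\pi_r-K)f=f-\langle f,\psi_r\rangle\psi_r$.

**Lemma 1.** *Under* (H4), *for each $r\in J$,*

$$\hat\psi_r-\psi_r=R_r(\hat K-K)\psi_r+O_p(n^{-1})=O_p(n^{-1/2}).$$

**Proof.** Put $t=\langle\hat\psi_r,\psi_r\rangle\in[0,1]$ and $A=\hat K-K-(\hat\pi_r-\pi_r)I$. By Weyl's inequality, $\|A\|\le2\|\hat K-K\|=O_p(n^{-1/2})$. The eigenvalue equation for $\hat\psi_r$ is $(\pi_r-K)\hat\psi_r=A\hat\psi_r$. Applying $R_r$ gives

$$\hat\psi_r-t\psi_r=R_rA\hat\psi_r=O_p(n^{-1/2}).$$

It follows that $0\le1-t\le1-t^2=\|\hat\psi_r-t\psi_r\|^2=O_p(n^{-1})$, and so $\hat\psi_r-\psi_r=O_p(n^{-1/2})$. In the display we may thus replace $t$ by $1$, and $A\hat\psi_r$ by $A\psi_r$, at a cost of $O_p(n^{-1})$. Finally, $R_rA\psi_r=R_r(\hat K-K)\psi_r$ because $R_r\psi_r=0$. $\square$

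**Proof of Theorem 3.** Condition (H4) implies (H1), and Lemma 1 gives (H3). So Theorem 1 applies, and yields (i) and the first claim of (iii).

Let $\bar W_j=n^{-1}\sum_iW_{ij}$ and $\eta_j=(n\pi_j)^{-1}\sum_i\varepsilon_i\zeta_{ij}$, the latter for $j\in J$. By Lemma 1, (A.1) and $R_rK\psi_r=0$,

$$D=\frac1n\sum_{i=1}^n\sum_{r\in J}\beta_r\zeta_{ir}R_r(X_i-\mu)+O_p(n^{-1})=\sum_{j\ge1}\bar W_j\psi_j+O_p(n^{-1}). \tag{A.4}$$

The series is the expansion of the preceding finite sum in the basis $\{\psi_j\}$, so it converges in $L_2$. Since $\langle KD,\psi_j\rangle=\pi_j\langle D,\psi_j\rangle$, the expansion (2.3) becomes

$$\tilde\beta_j-\beta_j=\eta_j-\bar W_j+o_p(n^{-1/2}),\qquad j\in J. \tag{A.5}$$

The vectors $(\varepsilon\zeta_j/\pi_j)_{j\in J}$ and $\mathbf W$ have finite second moments. They are centered, because $E\varepsilon=0$ and $E\zeta_j\zeta_r=0$ for $j\ne r$. They are uncorrelated, because $\varepsilon$ is independent of $X$. The first has covariance $\sigma^2\Gamma_J^{-1}$, so the central limit theorem proves (ii).

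Now insert (A.4) and (A.5) into (A.2). Replacing $\hat\psi_j$ by $\psi_j$ in the finite sum costs $O_p(n^{-1})$, and the terms $\bar W_j\psi_j$ with $j\in J$ cancel. This leaves

$$\tilde\beta-\beta=\sum_{j\in J}\eta_j\psi_j+\sum_{j\notin J}\bar W_j\psi_j+o_p(n^{-1/2}).$$

Since $K$ is bounded and $\tilde\beta-\beta=O_p(n^{-1/2})$,

$$\mathcal E(\tilde\beta)=\sum_{j\in J}\pi_j\eta_j^2+\sum_{j\notin J}\pi_j\bar W_j^2+o_p(n^{-1})=n^{-1}Q_n+o_p(n^{-1}).\qquad\square$$

### A.4. Proof of Theorem 4

The event $\|\hat K-K\|\le\pi_k/2$ depends only on the $X_i$, and its probability tends to one. On it, Weyl's inequality gives $\hat\pi_j\ge\pi_j/2$ for all $j\le k$. Since $\beta=\sum_{j\le k}\beta_j\hat\psi_j-D$, the normal equations $\langle G_{\mathbf b},\hat\psi_j\rangle=0$ have the solution

$$\hat\beta_j^0-\beta_j=\hat\pi_j^{-1}\langle U,\hat\psi_j\rangle-\langle D,\hat\psi_j\rangle,\qquad 1\le j\le k.$$

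Given the $X_i$, the first term has second moment $\sigma^2/(n\hat\pi_j)\le2\sigma^2/(n\pi_j)$. By Markov's inequality, the sum of the squares of these terms is $O_p(n^{-1}\sum_{j\le k}\pi_j^{-1})$. For the second term, Bessel's inequality and Lemma 1 give $\sum_{j\le k}\langle D,\hat\psi_j\rangle^2\le\|D\|^2=O_p(n^{-1})$. $\square$
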